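# A One-Induction Proof of the Superlinear Rates of Block Broyden's Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the local superlinear rate that Liu, Chen, Luo and Lui established for the block good Broyden's method. We add the squared error of the current Jacobian estimator to a multiple of the squared error of the *next* iterate. One induction shows that this potential never increases and contracts in expectation by the factor $1-k/d$, where $k$ is the block size and $d$ is the dimension. No preliminary linear rate, series or product estimate is needed. The argument covers the full range of the original theorem and gives second-moment bounds with smaller constants under a weaker initial condition. The same induction proves the companion theorem for the block bad Broyden's method.

## 1 Introduction

We study randomized quasi-Newton methods for the system

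$$\mathbf F(\mathbf x)=\mathbf 0, \tag{1}$$

where $\mathbf F:\mathbb R^d\to\mathbb R^d$ is differentiable with Jacobian $\mathbf J(\mathbf x)$. Broyden's methods [2] replace the Jacobian in Newton's iteration by an estimator $\mathbf B_t$ (the good method), or replace its inverse by an estimator $\mathbf H_t$ (the bad method).

Broyden et al. [3] proved local superlinear convergence of these methods, and Lin et al. [7] made the rates explicit. Ye et al. [13] obtained faster rates with greedy and random rank-one updates. Liu et al. [8] then used the rank-$k$ updates of Gower and Richtárik [4]. Their main result [8, Theorem 4.4] shows that, for the block good method, both the estimator error and the ratio of successive iterate errors are $\mathcal O((1-k/d)^{t/2})$ in expectation.

The difficulty is that each of the two errors drives the other. The proof in [8] handles this in two stages, in the manner of Rodomanov and Nesterov [10]. The first stage proves a linear rate $q$ by summing the deterioration of the estimator over all earlier iterations. The second derives a perturbed contraction and uses the linear rate to bound the product of the perturbations. The recent analysis of quasi-Gauss–Newton methods by Liu and Luo [9] also proves a linear rate first.

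Another line of work contracts a weighted sum of the current estimator error and the current iterate error [5, 6, 11]. These Lyapunov arguments are the closest to ours, but they lose part of the rate. When the matrix update has rate parameter $p$, Kovalev et al. [6] obtain the factor $1-p/2$, and Safaryan et al. [11] obtain $1-\min\{p,1/3\}$. The theorem of [8] requires $1-p$ for every $p=k/d<1$.

We keep the weighted sum and move its second term one step forward in time. We have not seen this shift in the earlier analyses. Table 1 compares the resulting proof with that of [8], and our contributions are the following.

- We prove [8, Theorem 4.4] for all $1\le k\le d-1$ by one induction, which yields well-definedness, linear convergence and the superlinear rate together.
- We prove the result for the block bad method [8, Theorem 4.7] by the same induction.
- We recover the high-probability bounds of [8] with prefactors that do not depend on the dimension.

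**Table 1:** The two analyses of the block good method. Here $\alpha=1-k/d$, and $\theta_t$ is the ratio of successive iterate errors.

| | Liu et al. [8] | This paper |
|---|---|---|
| Linear rate | proved first, by a separate induction | by-product |
| Estimates over the whole history | two geometric series and a product | none |
| Contraction factor of the potential | $\sqrt\alpha\,(1+\mathcal O(q^t))$ | $\alpha$ (squared errors) |
| Conclusion | $\mathbb E[\theta_t]\le 4\mathrm e\,\alpha^{t/2}$ | $\mathbb E[\theta_t^2]\le \alpha^t/2$ |

**Paper Organization** Section 2 fixes the setting, and Section 3 treats a single block update. Section 4 states the convergence results and derives the theorems of [8] from them. Section 5 explains the time shift, and Section 6 concludes. The proofs are in the appendix, with the main induction in Appendix C.2.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis is $\mathbf e_1,\dots,\mathbf e_d$, and $\mathbf I$ is the identity. Let $\mathbf x_*$ solve (1) and put $\mathbf J_*=\mathbf J(\mathbf x_*)$. The smallest and largest singular values of $\mathbf J_*$ are $\mu$ and $L$, and $\kappa=L/\mu$. Both assumptions below are made in [8].

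**Assumption 2.1.** The matrix $\mathbf J_*$ is nonsingular, that is, $\mu>0$.

**Assumption 2.2.** There is $M\ge0$ such that $\|\mathbf J(\mathbf x)-\mathbf J_*\|_2\le M\|\mathbf x-\mathbf x_*\|_2$ for every $\mathbf x\in\mathbb R^d$.

We use the standard bound on the linearization error.

**Proposition 2.3.** *Under Assumption 2.2, the remainder $\mathbf w(\mathbf x)=\mathbf F(\mathbf x)-\mathbf J_*(\mathbf x-\mathbf x_*)$ satisfies $\|\mathbf w(\mathbf x)\|_2\le\frac M2\|\mathbf x-\mathbf x_*\|_2^2$.*

## 3 The Block Broyden's Updates as Projections

Each block update keeps the old estimator on a subspace and overwrites it on the orthogonal complement. This splitting is classical [3, 4]. The next lemma records what we need from it.

**Lemma 3.1.** *Let $\mathbf X,\mathbf Y\in\mathbb R^{d\times d}$ be fixed, and let $\mathbf P$ be a random orthogonal projector of rank $k$ with $\mathbb E[\mathbf P]\succeq(1-\gamma)\mathbf I$. Then $s=\|\mathbf X(\mathbf I-\mathbf P)\|_F^2$ satisfies*

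$$\|\mathbf X(\mathbf I-\mathbf P)+\mathbf Y\mathbf P\|_F^2\le s+k\|\mathbf Y\|_2^2,\qquad s\le\|\mathbf X\|_F^2,\qquad \mathbb E[s]\le\gamma\|\mathbf X\|_F^2 .$$

## 4 The Block Broyden's Methods

### 4.1 Algorithms

We recall the two algorithms of [8]. Iteration $t$ draws $k$ distinct indices $i_1,\dots,i_k$ uniformly from $[d]$, independently of the past, and sets $\mathbf U_t=[\mathbf e_{i_1},\dots,\mathbf e_{i_k}]$. We write $\mathbf J_t=\mathbf J(\mathbf x_t)$ and $\mathbf P_t=\mathbf U_t\mathbf U_t^\top$.

**Algorithm 1 (block good method).** Given $\mathbf x_0$ and $\mathbf B_0$, iterate

$$\mathbf x_{t+1}=\mathbf x_t-\mathbf B_t^{-1}\mathbf F(\mathbf x_t),\qquad \mathbf B_{t+1}=\mathbf B_t+(\mathbf J_{t+1}-\mathbf B_t)\mathbf P_t .$$

**Algorithm 2 (block bad method).** Given $\mathbf x_0$ and $\mathbf H_0$, iterate

$$\mathbf x_{t+1}=\mathbf x_t-\mathbf H_t\mathbf F(\mathbf x_t),$$

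$$\mathbf H_{t+1}=\mathbf H_t+(\mathbf I-\mathbf H_t\mathbf J_{t+1})\mathbf U_t(\mathbf U_t^\top\mathbf J_{t+1}^\top\mathbf J_{t+1}\mathbf U_t)^{-1}\mathbf U_t^\top\mathbf J_{t+1}^\top .$$

Let $\mathbb E_t$ denote expectation conditional on $\mathbf U_0,\dots,\mathbf U_{t-1}$. In both algorithms these samples already determine $\mathbf x_{t+1}$. The matrix $\mathbf P_t$ is the diagonal projector onto the sampled coordinates. Each coordinate is sampled with probability $k/d$, so

$$\mathbb E_t[\mathbf P_t]=\frac kd\,\mathbf I. \tag{2}$$

### 4.2 Convergence Analysis

If $\mathbf x_t=\mathbf x_*$, then $\mathbf x_{t+1}=\mathbf x_*$, and we define the ratio of successive errors to be $0$.

#### 4.2.1 Analysis for the Block Good Method

Let $k\in[d-1]$ and $\alpha=1-k/d$. The error measures of [7, 8] are

$$r_t=\|\mathbf x_t-\mathbf x_*\|_2\qquad\text{and}\qquad\sigma_t=\|\mathbf J_*^{-1}(\mathbf B_t-\mathbf J_*)\|_F .$$

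We also define

$$\theta_t=\frac{r_{t+1}}{r_t},\qquad \rho_t=\frac{Mr_t}{\mu},\qquad u_t=\sigma_t^2+\rho_t^2,$$

so that $\rho_{t+1}=\theta_t\rho_t$. The following lemma describes one iteration.

**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold, and suppose Algorithm 1 has reached $(\mathbf x_t,\mathbf B_t)$ with $u_t\le1/8$. Then $\mathbf B_t$ is nonsingular,*

$$\theta_t^2\le4u_t, \tag{3}$$

*and there is a random variable $s_t$ such that*

$$\sigma_{t+1}^2\le s_t+k\rho_{t+1}^2,\qquad s_t\le\sigma_t^2,\qquad\mathbb E_t[s_t]\le\alpha\sigma_t^2. \tag{4}$$

We apply these estimates to the potential

$$V_t=\sigma_t^2+\frac{2k}{\alpha}\,\rho_{t+1}^2, \tag{5}$$

and show that $V_{t+1}\le V_t$ and $\mathbb E_t[V_{t+1}]\le\alpha V_t$. This gives the main theorem.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, let $k\in[d-1]$, and suppose*

$$\varepsilon:=\sigma_0^2+\frac k\alpha\,\rho_0^2\le\frac18. \tag{6}$$

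*Then, on every sample path of Algorithm 1, all $\mathbf B_t$ are nonsingular and $\theta_t^2\le1/2$. Moreover, for all $t\ge0$,*

$$\mathbb E[\sigma_t^2]\le\varepsilon\Big(1-\frac kd\Big)^t\qquad\text{and}\qquad\mathbb E[\theta_t^2]\le4\varepsilon\Big(1-\frac kd\Big)^t. \tag{7}$$

Since $V_t/\alpha^t$ is a supermartingale, a high-probability bound follows as well.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $\delta\in(0,1)$ and $\tilde\alpha=1-k/(d+k)$. With probability at least $1-\delta$, all $t\ge0$ satisfy*

$$\sigma_t\le\delta^{-1/2}\tilde\alpha^{t/2}\qquad\text{and}\qquad r_t\le\delta^{-t/2}\tilde\alpha^{t(t-1)/4}r_0 .$$

**Comparison with [8, Theorem 4.4]** That theorem assumes, for some $q\in(0,1)$,

$$2\sqrt d\,\rho_0\le\min\Big\{\frac{(1-q)\alpha}{4(1+q)},\frac{q}{4(1+q)}\Big\}\qquad\text{and}\qquad\sigma_0\le\frac q{2(1+q)}. \tag{8}$$

It concludes that $\mathbb E[\sigma_t]\le2\mathrm e\,\alpha^{t/2}$ and $\mathbb E[\theta_t]\le4\mathrm e\,\alpha^{t/2}$.

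For every $q$, condition (8) gives $\sigma_0\le1/4$ and $\sqrt d\,\rho_0\le\alpha/8$. Hence $\varepsilon\le\frac1{16}+\frac1{64}=\frac5{64}<\frac18$. By (7) and the Cauchy–Schwarz inequality,

$$\mathbb E[\sigma_t]\le\frac{\sqrt5}{8}\,\alpha^{t/2}\qquad\text{and}\qquad\mathbb E[\theta_t]\le\frac{\sqrt5}{4}\,\alpha^{t/2}.$$

This proves [8, Theorem 4.4] in full, without its additional assumption that the estimators stay nonsingular. Likewise, Corollary 4.3 gives [8, Corollary 4.5] with $\delta^{-1/2}$ in place of $4\mathrm ed^2/(k^2\delta)$ and $8\mathrm ed^2/(k^2\delta)$.

#### 4.2.2 Analysis for the Block Bad Method

Let $k\in[d]$ and $\beta=1-k/(4d\kappa^2)$, so that $\beta\ge3/4$. The error measures are now

$$R_t=\|\mathbf J_*(\mathbf x_t-\mathbf x_*)\|_2\qquad\text{and}\qquad\tau_t=\|\mathbf J_*(\mathbf H_t-\mathbf J_*^{-1})\|_F .$$

We put $\bar\theta_t=R_{t+1}/R_t$, $\bar\rho_t=2MR_t/\mu^2$ and $\bar u_t=\tau_t^2+\bar\rho_t^2$. The one-iteration estimates take the same form as before.

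**Lemma 4.4.** *Let Assumptions 2.1 and 2.2 hold, and suppose Algorithm 2 has reached $(\mathbf x_t,\mathbf H_t)$ with $\bar u_t\le1/4$. Then $\mathbf H_t$ and $\mathbf J_{t+1}$ are nonsingular, $\bar\theta_t^2\le2\bar u_t$, and there is a random variable $\bar s_t$ such that*

$$\tau_{t+1}^2\le\bar s_t+k\bar\rho_{t+1}^2,\qquad\bar s_t\le\tau_t^2,\qquad\mathbb E_t[\bar s_t]\le\beta\tau_t^2 .$$

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold, let $k\in[d]$, and suppose $\bar\varepsilon:=\tau_0^2+k\bar\rho_0^2/\beta\le1/4$. Then, on every sample path, Algorithm 2 is well defined and $\bar\theta_t^2\le1/2$. Moreover, for all $t\ge0$,*

$$\mathbb E[\tau_t^2]\le\bar\varepsilon\beta^t\qquad\text{and}\qquad\mathbb E[\bar\theta_t^2]\le2\bar\varepsilon\beta^t .$$

**Corollary 4.6.** *In the setting of Theorem 4.5, let $\delta\in(0,1)$ and $\tilde\beta=1-k/(4d\kappa^2+k)$. With probability at least $1-\delta$, all $t\ge0$ satisfy*

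$$\tau_t\le\delta^{-1/2}\tilde\beta^{t/2}\qquad\text{and}\qquad R_t\le\delta^{-t/2}\tilde\beta^{t(t-1)/4}R_0 .$$

**Comparison with [8, Theorem 4.7]** That theorem assumes, for some $q\in(0,1)$,

$$2\sqrt d\,\bar\rho_0\le\min\Big\{\frac{1-q}4,\frac q2,\frac{\sqrt d}{3\kappa}\Big\}\qquad\text{and}\qquad\tau_0\le\frac q2 .$$

It concludes that $\mathbb E[\tau_t]\le\mathrm e\,\beta^{t/2}$ and $\mathbb E[\bar\theta_t]\le2\mathrm e\,\beta^{t/2}$.

These hypotheses give $\bar\varepsilon\le q^2/4+(1-q)^2/48\le1/4$. Theorem 4.5 therefore yields both conclusions, with constants $1/2$ and $1/\sqrt2$. Corollary 4.6 gives [8, Corollary 4.8] with both prefactors reduced to $\delta^{-1/2}$.

## 5 Discussion

To see why the time shift matters, consider the unshifted potential $W_t=\sigma_t^2+c\rho_t^2$. Inequality (4) gives

$$\mathbb E_t[W_{t+1}]\le\alpha\sigma_t^2+(k+c)\,\theta_t^2\rho_t^2 .$$

A termwise comparison with $\alpha W_t$ requires $\theta_t^2<\alpha$ on every sample path. No such bound is available, since $\alpha$ can be as small as $1/d$ while an inaccurate column may go unsampled for any number of iterations.

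With the potential (5), the ratio that appears is $\theta_{t+1}$. It depends on the fresh sample $\mathbf U_t$, so only its conditional second moment must be of order $\alpha$. The update supplies this bound, because it shrinks the old squared estimator error by $\alpha$ in expectation. One sample thus contracts both terms of $V_t$.

We also note two features of Theorem 4.2.

- The first bound in (7) is attained. If $\mathbf F$ is affine and $M=0$, each column of the initial error survives $t$ updates with probability $\alpha^t$ and is otherwise set to zero. Hence $\mathbb E[\sigma_t^2]=\alpha^t\sigma_0^2=\varepsilon\alpha^t$.
- When $\sigma_0\le1/4$, condition (6) holds for $r_0\le\frac{\mu}{4M}\sqrt{1/k-1/d}$. For fixed $k$, this radius does not shrink as $d$ grows, whereas (8) forces $r_0\le\mu/(8M\sqrt d)$.

## 6 Conclusion

The superlinear rates of both block Broyden's methods follow from two elementary one-iteration estimates and one induction. Pairing the estimator with the next iterate removes the separate linear-rate stage and the accumulated perturbations, and it preserves the full rate for every admissible block size.

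## References

[1] T. Anderson, M. Collins, J. Haddock, J. Lok, and E. Rebrova. Beyond expectation: Concentration inequalities for randomized iterative methods. *arXiv:2511.20877*, 2025.

[2] C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. *Mathematics of Computation*, 19(92):577–593, 1965.

[3] C. G. Broyden, J. E. Dennis, and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *IMA Journal of Applied Mathematics*, 12(3):223–245, 1973.

[4] R. M. Gower and P. Richtárik. Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *SIAM Journal on Matrix Analysis and Applications*, 38(4):1380–1409, 2017.

[5] R. Islamov, X. Qian, and P. Richtárik. Distributed second order methods with fast rates and compressed communication. *arXiv:2102.07158*, 2021.

[6] D. Kovalev, R. M. Gower, P. Richtárik, and A. Rogozin. Fast linear convergence of randomized BFGS. *arXiv:2002.11337*, 2020.

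[7] D. Lin, H. Ye, and Z. Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. *arXiv:2109.01974*, 2021.

[8] C. Liu, C. Chen, L. Luo, and J. C. S. Lui. Block Broyden's methods for solving nonlinear equations. *Advances in Neural Information Processing Systems*, 36, 2023.

[9] C. Liu and L. Luo. Randomized quasi-Gauss–Newton methods for solving general nonlinear equations. *arXiv:2608.27084*, 2026.

[10] A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM Journal on Optimization*, 31(1):785–811, 2021.

[11] M. Safaryan, R. Islamov, X. Qian, and P. Richtárik. FedNL: Making Newton-type methods applicable to federated learning. *arXiv:2106.02969*, 2021.

[12] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[13] H. Ye, D. Lin, and Z. Zhang. Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations. *arXiv:2110.08572*, 2021.

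## A The Proof of Proposition 2.3

With $\mathbf v=\mathbf x-\mathbf x_*$, we have $\mathbf w(\mathbf x)=\int_0^1(\mathbf J(\mathbf x_*+z\mathbf v)-\mathbf J_*)\mathbf v\,\mathrm dz$. The integrand has norm at most $Mz\|\mathbf v\|_2^2$. ∎

## B The Proof of Lemma 3.1

Since $(\mathbf I-\mathbf P)\mathbf P=\mathbf 0$, the matrices $\mathbf X(\mathbf I-\mathbf P)$ and $\mathbf Y\mathbf P$ are orthogonal in the Frobenius inner product. Also $\|\mathbf Y\mathbf P\|_F^2\le\|\mathbf Y\|_2^2\|\mathbf P\|_F^2=k\|\mathbf Y\|_2^2$. This gives the first claim. The other two follow from $s=\|\mathbf X\|_F^2-\operatorname{tr}(\mathbf X\mathbf P\mathbf X^\top)$. ∎

## C The Proofs for Section 4.2.1

### C.1 The Proof of Lemma 4.1

The bound on the step is the usual perturbed Newton estimate (compare [7]). Let $\mathbf X_t=\mathbf J_*^{-1}\mathbf B_t-\mathbf I$. Since $\|\mathbf X_t\|_2\le\sigma_t<2/5$, the matrix $\mathbf B_t=\mathbf J_*(\mathbf I+\mathbf X_t)$ is nonsingular. The step can be written as

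$$(\mathbf I+\mathbf X_t)(\mathbf x_{t+1}-\mathbf x_*)=\mathbf X_t(\mathbf x_t-\mathbf x_*)-\mathbf J_*^{-1}\mathbf w(\mathbf x_t).$$

Proposition 2.3 gives $\frac35r_{t+1}\le(\sigma_t+\rho_t/2)r_t$. By Cauchy–Schwarz, $\theta_t^2\le\frac{25}9\cdot\frac54u_t\le4u_t$, which is (3).

The update reads $\mathbf X_{t+1}=\mathbf X_t(\mathbf I-\mathbf P_t)+\mathbf Y\mathbf P_t$, where $\mathbf Y=\mathbf J_*^{-1}(\mathbf J_{t+1}-\mathbf J_*)$ and $\|\mathbf Y\|_2\le\rho_{t+1}$. Both $\mathbf X_t$ and $\mathbf Y$ are fixed under $\mathbb E_t$, so Lemma 3.1 and (2) give (4). ∎

### C.2 The Proof of Theorem 4.2

We show by induction that $u_t\le\varepsilon$ and $V_t\le\varepsilon$ on every sample path. By Lemma 4.1, the first inequality ensures that iteration $t$ is well defined and that $\theta_t^2\le1/2$.

For $t=0$, we have $u_0\le\varepsilon$ because $k/\alpha\ge1$. Hence $\rho_1^2\le\rho_0^2/2$, and so $V_0\le\varepsilon$.

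Suppose both inequalities hold at time $t$, and recall that $\rho_{t+1}$ is fixed under $\mathbb E_t$. By (4) we have $u_{t+1}\le s_t+2k\rho_{t+1}^2$, so

$$u_{t+1}\le V_t\qquad\text{and}\qquad\mathbb E_t[u_{t+1}]\le\alpha V_t. \tag{9}$$

Since $V_t\le1/8$, inequality (3) applies at time $t+1$ and gives $\theta_{t+1}^2\le1/2$ and $\mathbb E_t[\theta_{t+1}^2]\le\alpha/2$. Using (4) again, together with $\rho_{t+2}=\theta_{t+1}\rho_{t+1}$, we get

$$V_{t+1}\le s_t+\Big(\frac\alpha2+\theta_{t+1}^2\Big)\frac{2k}\alpha\,\rho_{t+1}^2 .$$

The factor in parentheses is at most $1$, and its conditional mean is at most $\alpha$. The bounds on $s_t$ in (4) therefore give

$$V_{t+1}\le V_t\qquad\text{and}\qquad\mathbb E_t[V_{t+1}]\le\alpha V_t. \tag{10}$$

The first inequalities in (9) and (10) close the induction. The second ones, with the base case, give $\mathbb E[u_t]\le\varepsilon\alpha^t$ for all $t\ge0$. Since $\sigma_t^2\le u_t$ and $\theta_t^2\le4u_t$, this proves (7). ∎

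### C.3 The Proof of Corollary 4.3

Ville's inequality [12] states that a nonnegative supermartingale $(S_t)$ satisfies $\mathbb P(\sup_tS_t\ge\lambda)\le\mathbb E[S_0]/\lambda$ for every $\lambda>0$. It is used for randomized linear iterations in [1].

By (10), it applies to $S_t=V_t/\alpha^t$, for which $S_0\le1/8$. Thus, with probability at least $1-\delta$, we have $V_t\le\alpha^t/(8\delta)$ for all $t$. On this event, (9) and $\tilde\alpha\ge\max\{\alpha,1/2\}$ give

$$u_t\le\frac{\alpha^{t-1}}{8\delta}\le\frac{\tilde\alpha^t}{4\delta}\qquad(t\ge1).$$

Also $u_0\le1/(4\delta)$. Hence $\sigma_t$ and $\theta_t$ are at most $\delta^{-1/2}\tilde\alpha^{t/2}$ for all $t\ge0$. The bound on $r_t$ follows from $r_t=\theta_{t-1}\cdots\theta_0\,r_0$. ∎

## D The Proofs for Section 4.2.2

### D.1 The Proof of Lemma 4.4

The step estimate follows the approach of [7], and the bound on the mean projector follows that of [8]. We prove both here.

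Let $\mathbf Z_t=\mathbf J_*\mathbf H_t-\mathbf I$. Then $\|\mathbf Z_t\|_2\le\tau_t\le1/2$, so $\mathbf H_t$ is nonsingular. The step can be written as

$$\mathbf J_*(\mathbf x_{t+1}-\mathbf x_*)=-\mathbf Z_t\mathbf J_*(\mathbf x_t-\mathbf x_*)-(\mathbf I+\mathbf Z_t)\mathbf w(\mathbf x_t).$$

Since $\|\mathbf x_t-\mathbf x_*\|_2\le R_t/\mu$, Proposition 2.3 gives $\|\mathbf w(\mathbf x_t)\|_2\le\bar\rho_tR_t/4$. Hence $\bar\theta_t\le\tau_t+\bar\rho_t$, and $\bar\theta_t^2\le2\bar u_t\le1/2$.

It follows that $\bar\rho_{t+1}\le\bar\rho_t\le1/2$, and therefore

$$\|\mathbf J_{t+1}-\mathbf J_*\|_2\le\mu\bar\rho_{t+1}/2\le\mu/4 .$$

So the singular values of $\mathbf A=\mathbf J_{t+1}$ lie in $[3\mu/4,\,5L/4]$, and the update is well defined. The orthogonal projector onto the range of $\mathbf A\mathbf U_t$ has rank $k$ and satisfies

$$\mathbf Q_t=\mathbf A\mathbf U_t(\mathbf U_t^\top\mathbf A^\top\mathbf A\mathbf U_t)^{-1}\mathbf U_t^\top\mathbf A^\top\succeq\frac{\mathbf A\mathbf P_t\mathbf A^\top}{\|\mathbf A\|_2^2}.$$

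By (2), $\mathbb E_t[\mathbf Q_t]\succeq\frac{9k}{25d\kappa^2}\mathbf I\succeq(1-\beta)\mathbf I$.

The update is $\mathbf H_{t+1}=\mathbf H_t(\mathbf I-\mathbf Q_t)+\mathbf A^{-1}\mathbf Q_t$. Equivalently,

$$\mathbf Z_{t+1}=\mathbf Z_t(\mathbf I-\mathbf Q_t)+\mathbf Y\mathbf Q_t,\qquad\mathbf Y=(\mathbf J_*-\mathbf A)\mathbf A^{-1}.$$

Here $\|\mathbf Y\|_2\le\frac{\mu\bar\rho_{t+1}}2\cdot\frac4{3\mu}\le\bar\rho_{t+1}$, so Lemma 3.1 completes the proof. ∎

### D.2 The Proof of Theorem 4.5

The induction in Appendix C.2 uses only Lemma 4.1, the identity $\rho_{t+1}=\theta_t\rho_t$, and the bounds $k\ge1$ and $0<\alpha\le1$. The one relation it needs between the constant $4$ and the threshold $1/8$ of that lemma is that their product is $1/2$.

Lemma 4.4 has the same form, with constant $2$ and threshold $1/4$. The induction therefore applies to $\bar V_t=\tau_t^2+(2k/\beta)\bar\rho_{t+1}^2$. It gives $\bar u_0,\bar V_0\le\bar\varepsilon$ and

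$$\bar u_{t+1},\ \bar V_{t+1}\le\bar V_t,\qquad\mathbb E_t[\bar u_{t+1}],\ \mathbb E_t[\bar V_{t+1}]\le\beta\bar V_t. \tag{11}$$

Thus $\bar u_t\le1/4$ on every sample path, and $\mathbb E[\bar u_t]\le\bar\varepsilon\beta^t$. The claims follow from Lemma 4.4 and $\tau_t^2\le\bar u_t$. ∎

### D.3 The Proof of Corollary 4.6

By (11) and Ville's inequality, with probability at least $1-\delta$ we have $\bar V_t\le\beta^t/(4\delta)$ for all $t$. On this event, the bounds $\bar u_0\le1/4$, $\bar u_{t+1}\le\bar V_t$ and $\tilde\beta\ge\max\{\beta,1/2\}$ give $\bar u_t\le\tilde\beta^t/(2\delta)$ for all $t\ge0$. Hence $\tau_t$ and $\bar\theta_t$ are at most $\delta^{-1/2}\tilde\beta^{t/2}$. Multiplying the ratios gives the bound on $R_t$. ∎
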